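\documentclass[a4paper,reqno]{amsart}

\usepackage{amsmath, amssymb, amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage[colorlinks=true]{hyperref}
\usepackage[textheight=630pt, textwidth=468pt, centering]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\norm}[1]{\Vert #1 \Vert}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\nA}{\mathcal{A}}
\newcommand{\nH}{\mathcal{H}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\id}{id}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\NSP}{NSP}

\begin{document}

\title{Splitting tight frames for low-rank matrix recovery}
\author{Claude}
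\date{Autonomous unpublished manuscript}

\begin{abstract}
A random tight frame with a number of elements proportional to $nr$ allows stable and robust recovery of $n\times n$ matrices of rank $r$ from rank one measurements. We ask whether every tight frame that allows such recovery, however large or structured, contains a subframe of this size that does the same. For robustness with respect to $\ell_1$ we show that it does, and that a frame with equal norms can even be partitioned into such subframes. In terms of the constants $\rho,\tau$ of the null space property, the size needed is of order $nr\tau^2/(1-\rho)^2$, and in high dimensions this is optimal in all four parameters. The main tool is an extension of the theorem of Marcus, Spielman and Srivastava to the $\ell_1$-norm of the measurements of indefinite matrices.
\end{abstract}

\maketitle

\section{Introduction}

Like a sparse vector \cite{FR}, a matrix of low rank can be recovered from few linear measurements by convex optimization \cite{RFP}. In quantum state tomography and in phase retrieval the measurements are given by rank one matrices. Recovery guarantees for Gaussian vectors and for random samples from a $4$-design were obtained in \cite{KRT,KKRT}. Rauhut and Terstiege \cite{RT} showed that a uniformly random tight frame with $Cnr$ elements suffices for all $n\times n$ matrices of rank $r$. The tight frames that are available in an experiment, such as designs or group orbits, are usually not random and are far larger. In this note we ask how much of such a frame is needed. Does the size $nr$ come from randomness, or does every good tight frame contain a good subframe of this size?

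Let $\FF$ be $\RR$ or $\CC$, and let $\nH_n$ be the space of self-adjoint $n\times n$ matrices over $\FF$. Vectors $a_1,\dots,a_m\in\FF^n$ define the measurement map
\[
\nA:\nH_n\to\RR^m,\qquad \nA(Z)=(a_j^*Za_j)_{j=1}^m .
\]
They form a \emph{tight frame} if $\sum_j a_ja_j^*=\id$. Given $b=\nA(X)+w$ with $\norm{w}_{\ell_1}\le\eta$, one estimates $X$ by a solution $X^\sharp$ of
\begin{equation}\label{eq:min}
\min_{Z\in\nH_n}\norm{Z}_1\quad\text{subject to}\quad\norm{\nA(Z)-b}_{\ell_1}\le\eta .
\end{equation}
We write $\norm{Z}_1$, $\norm{Z}_2$, $\norm{Z}_\infty$ for the nuclear, Frobenius and operator norms, and $|x|$ for the Euclidean norm of a vector. The diagonal matrices $M_r$ and $M_{r,c}$ contain the $r$ largest singular values of $M$ and the other ones, respectively. We use the following notion from \cite{KKRT}.

\begin{definition}
Let $1\le r\le n$, $0<\rho<1$ and $\tau>0$. The vectors $a_j$ have the \emph{Frobenius-robust rank null space property} with respect to $\ell_1$, abbreviated $\NSP(r,\rho,\tau)$, if
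\begin{equation}\label{eq:nsp}
\norm{M_r}_2\le\frac{\rho}{\sqrt r}\norm{M_{r,c}}_1+\tau\norm{\nA(M)}_{\ell_1}\qquad\text{for all }M\in\nH_n .
\end{equation}
A seminorm $\nu$ on $\nH_n$ has $\NSP(r,\rho,\tau)$ if \eqref{eq:nsp} holds with $\nu(M)$ in place of $\norm{\nA(M)}_{\ell_1}$.
\end{definition}

By \cite[Theorem 3.1 and Remark 3.2]{KKRT}, this property implies for every $X\in\nH_n$ that
\begin{equation}\label{eq:err}
\norm{X-X^\sharp}_2\le\frac{D_1(\rho)}{\sqrt r}\norm{X_{r,c}}_1+D_2(\rho)\,\tau\eta .
\end{equation}
The versions for $\ell_q$ follow from $\norm{y}_{\ell_1}\le m^{1-1/q}\norm{y}_{\ell_q}$. In our normalization, it is proved in \cite{RT} (for $\FF=\RR$) that a random tight frame with $m\ge Cnr$ has $\NSP(r,\rho,\tau)$ with high probability, where $\rho$ and $\tau$ are universal. Our main result involves no randomness.

\begin{theorem}\label{th:main}
Let $a_1,\dots,a_m\in\FF^n$ be a tight frame with $\NSP(r,\rho,\tau)$, and put
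\begin{equation}\label{eq:m0}
m_0=\frac{nr\tau^2}{(1-\rho)^2}.
\end{equation}
\begin{enumerate}[(a)]
\item There are a set $J$ of at most $C_1m_0$ indices and weights $\omega_j>0$ such that the vectors $\sqrt{\omega_j}\,a_j$, $j\in J$, have $\NSP(r,\frac{1+\rho}2,2\tau)$ and
\[
\tfrac34\id\preceq\sum_{j\in J}\omega_ja_ja_j^*\preceq\tfrac54\id .
\]
\item If the $a_j$ have equal norms, then for some $N$ there is a partition of $\{1,\dots,m\}$ into $N$ sets, each of which is as in (a) with the constant weights $\omega_j=N$.
\end{enumerate}
Here $C_1$ is a universal constant.
\end{theorem}

So in case (b) each part on its own recovers all matrices of rank $r$ and obeys an error bound of the form \eqref{eq:err}. The number \eqref{eq:m0} cannot be lowered, even if one only asks for noiseless recovery of a single matrix that is known to be positive semidefinite.

\begin{theorem}\label{th:lower}
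There are universal constants $c_1,\tau_0>0$ with the following property. Let $r\ge1$, $0<\rho<1$, $\tau\ge\tau_0$, and let $n$ be sufficiently large in terms of $r,\rho,\tau$. Then there are a tight frame $(a_j)$ in $\FF^n$ with $\NSP(r,\rho,\tau)$ and a matrix $X\succeq0$ of rank $r$ such that for every set $J$ of at most $c_1m_0$ indices, some $X'\succeq 0$ satisfies
\[
a_j^*X'a_j=a_j^*Xa_j\quad(j\in J)\qquad\text{and}\qquad\norm{X'}_1<\norm{X}_1 .
\]
\end{theorem}

Some condition on $n$ is needed here, since $n^2$ of the measurements always determine the others. We deduce Theorem~\ref{th:main} from the following signing theorem and its corollary.

\begin{theorem}\label{th:sign}
Suppose that $\sum_ja_ja_j^*\preceq\id$ and $|a_j|^2\le\delta$ for all $j$. Then there are signs $s_j\in\{-1,1\}$ such that
\[
\Big|\sum_{j=1}^m s_j\,|a_j^*Ma_j|\Big|\le120\sqrt\delta\,\norm{M}_1\qquad\text{for all }M\in\nH_n .
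\]
\end{theorem}

\begin{corollary}\label{cor:sparse}
For every tight frame in $\FF^n$ and every $0<\eps\le1$ there are a set $J$ of at most $820^2\,n/\eps^2$ indices and weights $\omega_j>0$ such that
\begin{equation}\label{eq:sparse}
\Big|\sum_{j\in J}\omega_j|a_j^*Ma_j|-\norm{\nA(M)}_{\ell_1}\Big|\le\eps\norm{M}_1\qquad\text{for all }M\in\nH_n .
\end{equation}
A tight frame with equal norms can be partitioned into $N$ such sets, for some $N$, with $\omega_j=N$.
\end{corollary}

For $M\succeq0$ the inner absolute values disappear. Up to constants, Theorem~\ref{th:sign} then becomes the solution of the Kadison--Singer problem by Marcus, Spielman and Srivastava \cite{MSS}, and \eqref{eq:sparse} becomes the sparsification theorem of Batson, Spielman and Srivastava \cite{BSS}. These results preserve frame bounds, which do not ensure recovery: an orthonormal basis is a tight frame. For indefinite $M$, Aubrun and Lancien \cite{AL} obtain relative error $\eps$ with $O(\eps^{-2}n^2\log n)$ terms, and the recent theorem of Reis and Rothvoss \cite{RR} lowers this to $O(\eps^{-2}n^2)$. Both numbers exceed the dimension of $\nH_n$. Random sampling, analyzed with matrix concentration as in \cite{KRT}, gives \eqref{eq:sparse} with $O(\eps^{-2}n\log n)$ terms. Huang and Li \cite{HL} obtain recovery from $O(nr)$ random samples for certain heavy-tailed ensembles and for $4$-designs, but for general frames random sampling does need the logarithm (Remark~\ref{rem:limits}). A related sampling question about the stability of phase retrieval, which involves neither a decoder nor higher rank, was raised by Freeman and Ghoreishi \cite{FG}.

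Our proof of Theorem~\ref{th:sign} is an existence proof and gives no efficient algorithm. It uses the signing principle behind the solution of the Koml\'os conjecture by Guo, Fang and Lu \cite{GFL}, in the form found by Karingula and Lovett \cite{KL}. Akbas and Sra \cite{AS} have already combined this principle with Gaussian determinant estimates to reprove the Kadison--Singer theorem. Our passage from one-sided to two-sided bounds follows the idea of symmetrizing about a barycenter, cf.\ \cite{MP,RR}. The additional step is to apply the classical two-point rearrangement (polarization) in every coordinate. This inserts the absolute values, and it moves each coordinate of the barycenter by only $O(\sqrt\delta)$.

We will repeatedly use that sorting a pair of real numbers is a contraction:
\begin{equation}\label{eq:sort}
|\max(x,y)-\max(x',y')|+|\min(x,y)-\min(x',y')|\le|x-x'|+|y-y'| .
\end{equation}
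The next lemma is \cite[Lemma 1.4]{KL}. It is stated there for finitely supported distributions, so we repeat the argument for densities.

\begin{lemma}\label{lem:KL}
Let $\Lambda\subset\RR^k$ be finite ($k=0$ is allowed). Let $P$ be a probability density on $\RR^d\times\Lambda$ that has mean $\mu$ and vanishes outside a closed convex set $K\subset\RR^{d+k}$. If $h_1,\dots,h_m\in\RR^d\times\{0\}$ satisfy $\norm{P(\cdot+6h_j)-P}_{L_1}\le2/3$, then $\mu+\sum_js_jh_j\in K$ for some signs $s_j$.
\end{lemma}

\begin{proof}
We use induction on $m$, the case $m=0$ being clear. Put $h=3h_m$ and define a probability density on $\RR^d\times\Lambda\times\{0,1\}$ by
\[
P'(y,0)=\tfrac12\max\{P(y+h),P(y-h)\},\qquad P'(y,1)=\tfrac12\min\{P(y+h),P(y-h)\}.
\]
Its mean is $(\mu,t_0)$ with $t_0=\frac12-\frac14\norm{P(\cdot+2h)-P}_{L_1}\ge\frac13$. By \eqref{eq:sort} it satisfies the hypothesis for the vectors $(h_j,0)$, $j<m$. It vanishes outside the closed convex set
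\[
K'=\{(y,t):\ 0\le t\le1,\text{ and there is }|\xi|\le1-t\text{ with both }y+(\xi\pm t)h\in K\}.
\]
By induction there is $y=\mu+\sum_{j<m}s_jh_j$ with $(y,t_0)\in K'$. The corresponding $\xi$ has $|\xi|\le\frac23$, so the interval $[\xi-t_0,\xi+t_0]$ contains $s_m/3$ for some sign $s_m$. Hence $y+s_mh_m\in K$.
\end{proof}

\noindent{\em Proof of Theorem~\ref{th:sign}.}
Write $E_j=a_ja_j^*$, $E(x)=\sum_jx_jE_j$ and $t_j(M)=a_j^*Ma_j$. Let $M=M_+-M_-$ be the decomposition into positive and negative parts, and let $|M|=M_++M_-$. Since
\begin{equation}\label{eq:trivial}
\sum_j|t_j(M)|\le\sum_ja_j^*|M|a_j\le\norm{M}_1,
\end{equation}
we may assume that $0<\sqrt\delta\le1/120$. Put $\lambda=2\sqrt\delta$ and $\theta=3\delta/\lambda=\frac32\sqrt\delta$. Call a function \emph{admissible} if it is locally Lipschitz and both it and its gradient decay faster than any power. The partial derivatives of an admissible function integrate to zero.

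\smallskip
\emph{Step 1: a density with a one-sided constraint.} On the open convex set $\Omega=\{x\in\RR^m:E(x)\prec\lambda\id\}$ define
\[
R(x)=(\lambda\id-E(x))^{-1},\qquad q_j(x)=3a_j^*R(x)a_j,\qquad p(x)=c\,e^{-|x|^2/2}\det(\lambda\id-E(x))^3 ,
\]
and extend these functions by zero. We choose $c$ so that $p$ is a probability density, and take expectations with respect to it. On $\Omega$, the function $p$ and the entries of $pRE_jR$ are products of the Gaussian with polynomials that vanish on $\partial\Omega$. Hence they are admissible. On $\Omega$ we have
\[
\partial_jp=-(x_j+q_j)p,\qquad\partial_jR=RE_jR,\qquad E_jRE_j=\tfrac13q_jE_j ,
\]
and therefore
\[
\partial_j(pRE_jR)=-\big(x_j+\tfrac13q_j\big)\,pRE_jR .
\]
Both terms are integrable, because the cube of the determinant cancels three factors $R$. Since $q_j\ge0$, integration gives $\EE[x_jRE_jR]\preceq0$. Summing over $j$ and using $RE(x)R=\lambda R^2-R$, we obtain $\lambda\,\EE R^2\preceq\EE R$. Thus every $y\in\FF^n$ satisfies
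\[
\lambda\,\EE|Ry|^2\le\EE\,y^*Ry\le|y|\,(\EE|Ry|^2)^{1/2},
\]
that is, $\EE|Ry|^2\le|y|^2/\lambda^2$. With $q_j\le3|a_j||Ra_j|$ and $\int\partial_jp=0$ this yields
\begin{equation}\label{eq:q}
\EE q_j^2\le\theta^2,\qquad\EE x_j=-\EE q_j\ge-\theta .
\end{equation}

\smallskip
\emph{Step 2: a two-sided constraint.} Let $x,x'$ be independent with density $p$, and let $P$ be the joint density of
\[
u=\frac{x-x'}{\sqrt2},\qquad v=\frac{x+x'}{\sqrt2}.
\]
It is admissible. Put $Z(v)=\sqrt2\lambda\id-E(v)$. Wherever $P(u,v)>0$ we have $\pm E(u)\preceq Z(v)$, and hence
\begin{equation}\label{eq:linear}
\sum_ju_jt_j(M)=\tr(E(u)M_+)-\tr(E(u)M_-)\le\tr(Z(v)|M|)\qquad\text{for all }M\in\nH_n .
\end{equation}
By \eqref{eq:q}, the mean $\bar v$ of $v$ satisfies
\begin{equation}\label{eq:Z}
Z(\bar v)\preceq\sqrt2(\lambda+\theta)\id .
\end{equation}
From now on $\partial_j$ is the derivative in $u_j$, and $\sigma_j$ is the reflection of $\RR^{2m}$ that changes the sign of $u_j$. We claim that
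\begin{equation}\label{eq:two}
\norm{\partial_jP}_{L_1}\le1+\theta,\qquad
\Delta_j(P):=\int_{u_j>0}u_j\,|P-P\circ\sigma_j|\le\theta .
\end{equation}
Indeed, $\partial_jP=-(u_j+Q_j)P$ with $Q_j=(q_j(x)-q_j(x'))/\sqrt2$, and $\EE Q_j^2=\operatorname{Var}q_j\le\theta^2$. Integration by parts gives $\EE\,u_j(u_j+Q_j)=1$. So $I=(\EE(u_j+Q_j)^2)^{1/2}$ satisfies $I^2\le1+\theta I$, whence $\norm{\partial_jP}_{L_1}\le I\le1+\theta$. For the second bound, write $P=e^{-t^2/2}\phi(t)$ on a line on which only $t=u_j$ varies. Then $e^{-t^2/2}\phi'=-Q_jP$, and
\[
\int_0^\infty te^{-t^2/2}|\phi(t)-\phi(-t)|\,dt
\le\int_0^\infty te^{-t^2/2}\int_{-t}^t|\phi'(y)|\,dy\,dt
=\int_\RR e^{-y^2/2}|\phi'(y)|\,dy .
\]
Integrating over all such lines gives $\Delta_j(P)\le\EE|Q_j|\le\theta$.

\smallskip
\emph{Step 3: polarization.} For an admissible probability density $f$ on $\RR^{2m}$ let
\[
T_jf=\begin{cases}\min(f,f\circ\sigma_j)&\text{where }u_j>0,\\ \max(f,f\circ\sigma_j)&\text{where }u_j\le0.\end{cases}
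\]
The two formulas agree on $\{u_j=0\}$, so $T_jf$ is admissible. The operation only sorts the values of $f$ on each pair $\{z,\sigma_jz\}$. Hence $T_jf$ is a probability density with the following properties.
\begin{enumerate}[(i)]
\item The mean of $u_j$ under $T_jf$ is $-\Delta_j(f)$. The means of all other coordinates are those under $f$.
\item $\Delta_i(T_jf)\le\Delta_i(f)$ for $i\ne j$. This is \eqref{eq:sort} applied to the values of $f$ on the pairs $(z,\sigma_jz)$ and $(\sigma_iz,\sigma_j\sigma_iz)$.
\item $\norm{\partial_iT_jf}_{L_1}\le\norm{\partial_if}_{L_1}$ for all $i$. Indeed, with $g=f\circ\sigma_j$, applying \eqref{eq:sort} to difference quotients gives $|\partial_i\min(f,g)|+|\partial_i\max(f,g)|\le|\partial_if|+|\partial_ig|$ almost everywhere. Now integrate over $\{u_j>0\}$.
\end{enumerate}
For $0\le k\le m$ let $K_k$ be the closed convex set of all $(u,v)$ such that
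\[
\sum_{j\le k}u_j|t_j(M)|+\sum_{j>k}u_jt_j(M)\le\tr(Z(v)|M|)\qquad\text{for all }M\in\nH_n .
\]
If $f$ vanishes outside $K_{k-1}$, then $T_kf$ vanishes outside $K_k$. To see this, suppose that $T_kf(z)>0$ at $z=(u,v)$. If $u_k>0$, then both $z$ and $\sigma_kz$ lie in $K_{k-1}$, and for each $M$ the number $u_k|t_k(M)|$ is one of $\pm u_kt_k(M)$. If $u_k\le0$, then at least one of the two points lies in $K_{k-1}$, and $u_k|t_k(M)|$ is the smaller of $\pm u_kt_k(M)$. In both cases $z\in K_k$.

By \eqref{eq:linear}, $P$ vanishes outside $K_0$. So $\tilde P=T_m\cdots T_1P$ vanishes outside $K_m$. By \eqref{eq:two} and (i)--(iii), it satisfies $\norm{\partial_j\tilde P}_{L_1}\le1+\theta$, and its mean is $(\bar u,\bar v)$ with $-\theta\le\bar u_j\le0$ for all $j$.

\smallskip
\emph{Step 4: the signs.} Let $\kappa=1/(18(1+\theta))$. We apply Lemma~\ref{lem:KL} to the density $\tilde P\otimes\tilde P$, the set $K_m\times K_m$ and the vectors $h_j=\kappa(e_j,0,-e_j,0)$, where $e_j$ is the standard basis of $\RR^m$. This is possible because a shift by $6h_j$ changes the density by at most $12\kappa(1+\theta)=2/3$ in $L_1$. We obtain $s\in\{-1,1\}^m$ such that both points $(\bar u\pm\kappa s,\bar v)$ lie in $K_m$. By \eqref{eq:trivial} and \eqref{eq:Z}, for every $M$,
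\[
\kappa\Big|\sum_js_j|t_j(M)|\Big|\le\tr(Z(\bar v)|M|)+\theta\sum_j|t_j(M)|
\le\big(\sqrt2(\lambda+\theta)+\theta\big)\norm{M}_1\le6.5\sqrt\delta\,\norm{M}_1 .
\]
Since $\theta\le1/80$, we have $6.5/\kappa<120$. \hfill$\square$

\medskip
\noindent{\em Proof of Corollary~\ref{cor:sparse}.}
Consider first a tight frame with $|a_j|^2\le\delta$ for all $j$. We claim that if $N$ is a power of two with $410\sqrt{N\delta}\le1$, then the frame splits into $N$ sets that satisfy \eqref{eq:sparse} with weights $N$ and error $410\sqrt{N\delta}$. This is trivial for $N=1$. Let $J$ be one of the sets for $N$. Taking $M=yy^*$ in \eqref{eq:sparse} shows that $N\sum_{j\in J}a_ja_j^*\preceq2\id$. Theorem~\ref{th:sign}, applied to the vectors $\sqrt{N/2}\,a_j$, $j\in J$, gives signs with
\[
\Big|N\sum_{j\in J}s_j|a_j^*Ma_j|\Big|\le120\sqrt{2N\delta}\,\norm{M}_1 .
\]
Split $J$ according to these signs. With weights $2N$, both halves have error at most $(410+120\sqrt2)\sqrt{N\delta}\le410\sqrt{2N\delta}$. This proves the claim.

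For equal norms we have $\delta=n/m$. If $410\sqrt\delta>\eps$, then $m<410^2n/\eps^2$ and we take $N=1$. Otherwise let $N$ be the largest power of two with $410\sqrt{N\delta}\le\eps$. Then \eqref{eq:sparse} for $M=\id$ gives $|J|\le2m/N\le820^2n/\eps^2$ for every part $J$.

For a general tight frame, take a power of two $N$ so large that $\delta:=\eps^2/(410^2N)\le n/m$. Replace each $a_j\neq0$ by $k_j=\lceil|a_j|^2/\delta\rceil$ copies of $a_j/\sqrt{k_j}$, and discard the zero vectors. This changes neither tightness nor $\norm{\nA(M)}_{\ell_1}$, and there are now at most $n/\delta+m\le2n/\delta$ vectors. One of the $N$ parts given by the claim has at most $2n/(N\delta)=2\cdot410^2n/\eps^2$ elements. Merging the copies in this part yields $J$ and the weights. \hfill$\square$

\medskip
Errors as in \eqref{eq:sparse} are compatible with the null space property. They are also compatible with passing to a tight frame by a congruence, which is the device used in \cite{RT}.

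\begin{lemma}\label{lem:pert}
Let $\nu$ be a seminorm on $\nH_n$ with $\nu(yy^*)=|y|^2$ for all $y$. Suppose that vectors $b_j$ satisfy
\[
\Big|\sum_j|b_j^*Mb_j|-\nu(M)\Big|\le\beta\norm{M}_1\qquad\text{for all }M\in\nH_n,
\]
where $\beta\le1/2$.
\begin{enumerate}[(a)]
\item If $\nu$ has $\NSP(r,\rho,\tau)$ and $\kappa=\beta\tau\sqrt r<(1-\rho)/2$, then the $b_j$ have $\NSP(r,\frac{\rho+\kappa}{1-\kappa},\frac{\tau}{1-\kappa})$.
\item The matrix $\Sigma=\sum_jb_jb_j^*$ obeys $\norm{\Sigma-\id}_\infty\le\beta$, and the tight frame $(\Sigma^{-1/2}b_j)$ satisfies the displayed inequality with $4\beta$ in place of $\beta$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (a), insert $\nu(M)\le\sum_j|b_j^*Mb_j|+\beta\sqrt r\norm{M_r}_2+\beta\norm{M_{r,c}}_1$ into the null space property of $\nu$ and rearrange. The first claim of (b) is the case $M=yy^*$. For the second, put $\tilde M=\Sigma^{-1/2}M\Sigma^{-1/2}$. Then $\norm{\tilde M}_1\le2\norm{M}_1$ and
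\[
\norm{\tilde M-M}_1\le\norm{\Sigma^{-1/2}-\id}_\infty\big(\norm{\Sigma^{-1/2}}_\infty+1\big)\norm{M}_1\le\frac{\beta}{1-\beta}\norm{M}_1\le2\beta\norm{M}_1 .
\]
Apply the hypothesis to $\tilde M$, and note that $\nu\le\norm{\cdot}_1$ by the spectral theorem.
\end{proof}

\noindent{\em Proof of Theorem~\ref{th:main}.}
Taking $M=yy^*$ in \eqref{eq:nsp} shows that $\tau\ge1$. Apply Corollary~\ref{cor:sparse} with $\eps=(1-\rho)/(4\tau\sqrt r)\le1/4$. The resulting sets have at most $16\cdot820^2m_0$ elements. Now apply Lemma~\ref{lem:pert} with $\nu(M)=\norm{\nA(M)}_{\ell_1}$ and $\beta=\eps$. Part (b) gives the frame bounds. In part (a) we have $\kappa=(1-\rho)/4$, so that
\[
\frac{\rho+\kappa}{1-\kappa}=\frac{1+3\rho}{3+\rho}\le\frac{1+\rho}2,\qquad\frac\tau{1-\kappa}\le2\tau .
\]
This proves both assertions. \hfill$\square$

\medskip
For the lower bound we need to interpolate arbitrary data on every small subset of a random frame by a matrix of small operator norm.

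\begin{lemma}\label{lem:interp}
Fix integers $1\le k\le L$. Let $m=Ld$, and let $g_1,\dots,g_m$ be independent and uniform on the unit sphere of $\FF^d$. With probability tending to one as $d\to\infty$, the following holds. For every set $J$ of at most $kd$ indices and every $y\in\RR^J$ there is $H\in\nH_d$ with
\[
\tr H=0,\qquad g_j^*Hg_j=y_j\quad(j\in J),\qquad\norm{H}_\infty\le96\sqrt k\,\norm{y}_{\ell_\infty}.
\]
\end{lemma}

\begin{proof}
Put $W_j=g_jg_j^*-\id/d$, $\Phi(z)=\norm{\sum_jz_jW_j}_1$ and $\gamma=1/(6\sqrt k)$. Call $z\in\RR^m$ sparse if it has at most $kd$ nonzero entries. It suffices to show that
\begin{equation}\label{eq:Phi}
\Phi(z)\ge\frac\gamma8\norm{z}_{\ell_1}\qquad\text{for all sparse }z .
\end{equation}
Indeed, the Hahn--Banach theorem then gives $H_0\in\nH_d$ with $\tr(H_0W_j)=y_j$ for $j\in J$ and $\norm{H_0}_\infty\le48\sqrt k\norm{y}_{\ell_\infty}$, and we let $H$ be the traceless part of $H_0$.

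We begin with the expectation. Let $G=\sum_{j\le kd}\xi_jW_j$ with independent random signs $\xi_j$. We have $\EE W_j=0$, $\EE W_j^2=\frac{d-1}{d^2}\id$, $\tr W_j^4\le1$ and $|\tr(W_iW_jW_iW_j)|\le\tr(W_i^2W_j^2)$. Hence
\[
\EE\tr G^2=k(d-1),\qquad\EE\tr G^4\le kd+3k^2d\le4k^2d .
\]
By H\"older's inequality, $\EE\norm{G}_1\ge(\EE\tr G^2)^{3/2}(\EE\tr G^4)^{-1/2}\ge d\sqrt k/3$ for $d\ge5$. The function $z\mapsto\EE\norm{\sum_j\xi_jz_jW_j}_1$ is convex and invariant under permutations and sign changes. By symmetrization \cite[Lemma 6.3]{LT} it is at most $2\,\EE\Phi(z)$. Averaging $(|z_j|)_j$ over the permutations of $kd$ indices that contain the support, we get
\begin{equation}\label{eq:EPhi}
\EE\Phi(z)\ge\frac{\norm{z}_{\ell_1}}{2kd}\,\EE\norm{G}_1\ge\gamma\norm{z}_{\ell_1}\qquad\text{for all sparse }z .
\end{equation}

Let $\alpha>0$ be a constant, to be chosen in terms of $k$ and $L$. The event $\mathcal E$ that $|g_i^*g_j|\le d^{-1/4}$ for all $i\ne j$ has probability tending to one. On $\mathcal E$, and for large $d$, every $z'$ with at most $1/\alpha$ nonzero entries satisfies $\Phi(z')\ge\norm{z'}_{\ell_1}/2$. To see this, test against $Y=\sum_i\sgn(z_i')g_ig_i^*$. Uniformly in $z'$, we have $\norm{Y}_\infty\le1+o(1)$ and $\tr(YW_j)=\sgn(z_j')+o(1)$.

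Now fix a sparse $z$ with $\norm{z}_{\ell_1}=1$. Write $z=z'+z''$, where $z'$ consists of the entries of modulus greater than $\alpha$. Let $\EE''$ be the expectation over the $g_j$ with $z'_j=0$. Jensen's inequality gives $\EE''\Phi(z)\ge\Phi(z')$. The triangle inequality then gives $\EE\Phi(z'')\le\EE''\Phi(z)+\Phi(z')\le2\,\EE''\Phi(z)$. So by \eqref{eq:EPhi}, on $\mathcal E$,
\[
\EE''\Phi(z)\ge\tfrac12\max\{\norm{z'}_{\ell_1},\gamma\norm{z''}_{\ell_1}\}\ge\gamma/4 .
\]
As a function of the $g_j$ with $z'_j=0$, the quantity $\Phi(z)$ has Euclidean Lipschitz constant at most $2|z''|\le2\sqrt\alpha$. On any product of unit spheres of $\FF^d$, $d\ge3$, a $1$-Lipschitz function falls below its mean by more than $t$ with probability at most $e^{-cdt^2}$, where $c>0$ is universal \cite[Chapter 5]{Le}. Thus $\Phi(z)\ge\EE''\Phi(z)-\gamma/16$ except with probability $e^{-c'd\gamma^2/\alpha}$.

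The sparse unit vectors of $\ell_1^m$ contain a $\gamma/32$-net with at most $(65/\gamma)^{Ld}$ points. If $\alpha$ is small enough, a union bound shows that $\Phi\ge3\gamma/16$ on this net with probability tending to one. Since $\Phi$ is a seminorm with $\Phi\le2\norm{\cdot}_{\ell_1}$, this implies \eqref{eq:Phi}.
\end{proof}

\noindent{\em Proof of Theorem~\ref{th:lower}.}
Let $d=n-r\ge r$ and $0<\eps\le1/(400\sqrt r)$. Let $\zeta$ be a random sign, and let $f$ and $g$ be uniform on the unit spheres of $\FF^r$ and $\FF^d$, all three independent. Put
\[
b=\big(\sqrt{r(1+\eps\zeta)}\,f,\ \sqrt d\,g\big)\in\FF^n,\qquad\nu(M)=\EE|b^*Mb| .
\]
Then $\EE bb^*=\id$, and $b$ is subgaussian with a universal constant.

\smallskip
\emph{Step 1: the null space property of $\nu$.} Let $\Pi$ be the projection onto the first $r$ coordinates. For $M\in\nH_n$ put $\alpha=\tr(\Pi M)$ and write
\[
M=\frac\alpha r\Pi-\frac\alpha d(\id-\Pi)+M',\qquad
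M'=\begin{pmatrix}A&B\\B^*&D+\frac{\tr M}d\id\end{pmatrix},\qquad\tr A=\tr D=0 .
\]
Then
\[
b^*Mb=\tr M+\eps\alpha\zeta+(1+\eps\zeta)\,rf^*Af+2\sqrt{(1+\eps\zeta)rd}\,\operatorname{Re}(f^*Bg)+d\,g^*Dg .
\]
The five terms are orthogonal in $L_2$. Their $L_2$-norms and $L_4$-norms are comparable, up to universal factors, to $|\tr M|$, $\eps|\alpha|$, $\norm{A}_2$, $\norm{B}_2$ and $\norm{D}_2$, respectively. For the last three terms this is the standard moment estimate for Gaussian quadratic forms. It applies because the independent radial factors that turn $\sqrt rf$ and $\sqrt dg$ into standard Gaussian vectors change these norms only by bounded factors. Consequently the $L_4$-norm of $b^*Mb$ is at most a constant times its $L_2$-norm. By H\"older's inequality its $L_2$-norm is then at most a constant times $\nu(M)$. Hence, with a universal $C$,
\begin{equation}\label{eq:nu}
|\tr M|+\eps|\alpha|+\norm{M'}_2\le C\nu(M).
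\end{equation}

Since $M\mapsto\norm{M_r}_2$ is a norm and $d\ge r$, we have $\norm{M_r}_2\le|\alpha|/\sqrt r+\norm{M'}_2$. Testing $M$ against $2\Pi-\id$ gives
\[
2|\alpha|\le\norm{M}_1+|\tr M|\le\sqrt r\norm{M_r}_2+\norm{M_{r,c}}_1+|\tr M| .
\]
The first of these inequalities, and then both together, combine with \eqref{eq:nu} to give
\[
\norm{M_r}_2\le\frac{C}{\eps\sqrt r}\,\nu(M),\qquad
\norm{M_r}_2\le\frac1{\sqrt r}\norm{M_{r,c}}_1+2C\nu(M).
\]
We now set $\tau_0=3200C$ and
\[
\eps=\frac{8C(1-\rho)}{\tau\sqrt r}\le\frac1{400\sqrt r}.
\]
Average the two bounds with the weights $1-\rho^2\le2(1-\rho)$ and $\rho^2$. Since $\tau/4+2C\le\tau/2$, this shows that $\nu$ has $\NSP(r,\rho^2,\tau/2)$.

\smallskip
\emph{Step 2: a finite tight frame.} Let $k=\lfloor(400\eps)^{-2}\rfloor\ge1$, $L\ge k$ and $m=Ld$. Let $b_1,\dots,b_m$ be independent copies of $b$, built from $(\zeta_j,f_j,g_j)$. Symmetrization and the contraction principle \cite[Lemma 6.3 and Theorem 4.12]{LT} give, with independent random signs $\xi_j$,
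\[
\EE\sup_{\norm{M}_1\le1}\Big|\frac1m\sum_j|b_j^*Mb_j|-\nu(M)\Big|
\le4\,\EE\Big\Vert\frac1m\sum_j\xi_jb_jb_j^*\Big\Vert_\infty
\le C'\Big(\sqrt{\frac nm}+\frac nm\Big).
\]
The last step is the usual estimate for subgaussian vectors, by Bernstein's inequality and a $1/4$-net of the sphere.

Let $0<\beta\le\eps/2$. Since $n/m\le2/L$, we can choose $L$ in terms of $k$ and $\beta$ so that the supremum is at most $\beta$ with probability at least $1/2$. For large $d$ we fix a realization for which this bound and the conclusion of Lemma~\ref{lem:interp} both hold. Put
\[
\Sigma=\frac1m\sum_jb_jb_j^*,\qquad a_j=(m\Sigma)^{-1/2}b_j .
\]
The $a_j$ form a tight frame. By Lemma~\ref{lem:pert}(b) followed by (a), it has $\NSP(r,\rho,\tau)$, provided that $\beta$ was chosen small enough in terms of $r,\rho,\tau$.

\smallskip
\emph{Step 3: small subframes fail.} The matrix $X=\frac1r\Sigma^{1/2}\Pi\Sigma^{1/2}\succeq0$ has rank $r$, and
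\[
a_j^*Xa_j=\frac{1+\eps\zeta_j}m,\qquad\norm{X}_1\ge1-\beta .
\]
Let $|J|\le kd$, and take $H$ from Lemma~\ref{lem:interp} for the data $y_j=1+\zeta_j$. Then $\eps\norm{H}_\infty\le192\eps\sqrt k\le1/2$. So $S=((1-\eps)\id+\eps H)/d$ is positive semidefinite with trace $1-\eps$, and $d\,g_j^*Sg_j=1+\eps\zeta_j$ for $j\in J$. Therefore $X'=\Sigma^{1/2}(0\oplus S)\Sigma^{1/2}\succeq0$ has the same measurements as $X$ on $J$, while
\[
\norm{X'}_1\le(1+\beta)(1-\eps)<1-\beta .
\]
Finally, $kd\ge\frac14n(400\eps)^{-2}=c_1m_0$ with $c_1=(6400C)^{-2}$. \hfill$\square$

\begin{remark}
Theorem~\ref{th:main}(b) applies directly to the following tight frames with equal norms. A complex projective $4$-design with equal weights satisfies $\norm{M}_2\le\sqrt{18}\,\norm{\nA(M)}_{\ell_1}$ by \cite{LW}. Hence, for every $r$, it splits into sets of $O(nr)$ vectors, each of which recovers all matrices of rank $r$.

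For $n$ a power of two, the stabilizer states, and more generally any Clifford orbit, satisfy $\norm{M}_2^2\le4\norm{M}_1\norm{\nA(M)}_{\ell_1}$ by \cite[Theorem 1]{KZG1}. It follows that $\norm{M}_2\le\norm{M}_1/(3\sqrt r)+3\sqrt r\norm{\nA(M)}_{\ell_1}$, which gives $\NSP(r,\frac12,\frac92\sqrt r)$. So these frames split into recovering sets of $O(nr^2)$ vectors. For comparison, the guarantee of \cite{KZG2} for randomly drawn stabilizer states uses $O(nr^3\log n)$ vectors.
\end{remark}

\begin{remark}\label{rem:limits}
The subframes in Theorem~\ref{th:main} cannot be chosen uniformly at random. In $\RR^n$ take every vector of $\{-1,1\}^n$ exactly $n$ times and every $\sqrt n\,e_i$ exactly $2^n$ times, and divide by $\sqrt m$. This tight frame has equal norms. With $\xi$ uniform on $\{-1,1\}^n$, it satisfies
\[
\norm{\nA(M)}_{\ell_1}=\tfrac12\EE|\xi^*M\xi|+\tfrac12\sum_i|M_{ii}|\ge c\norm{M}_2 .
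\]
A subframe that distinguishes the matrices $e_ie_i^*$ must contain all but one of the coordinate directions. This takes of order $n\log n$ random draws, already for $r=1$.

Nor can $\ell_1$ be replaced by $\ell_2$ in the hypothesis. A complete set of $n+1$ mutually unbiased bases of $\CC^n$, scaled to a tight frame, satisfies $\norm{M}_2\le\sqrt{2m}\,\norm{\nA(M)}_{\ell_2}$. This is the null space property with respect to $\ell_2$, with the same scaling as for random tight frames. But if two vectors $y,y'$ of one basis are omitted, then $yy^*$ and $y'y'^*$ have the same measurements, as observed in \cite{GKK}. So at least $n^2-1$ vectors must be kept.
\end{remark}

\begin{thebibliography}{99}

\bibitem{AS} E.~Akbas and S.~Sra, \emph{Boolean small-ball inequalities for discrepancy theory}, arXiv:2609.20785.

\bibitem{AL} G.~Aubrun and C.~Lancien, \emph{Zonoids and sparsification of quantum measurements}, Positivity 20 (2016); arXiv:1309.6003.

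\bibitem{BSS} J.~Batson, D.~Spielman and N.~Srivastava, \emph{Twice-Ramanujan sparsifiers}, SIAM J. Comput. 41 (2012).

\bibitem{FR} S.~Foucart and H.~Rauhut, \emph{A Mathematical Introduction to Compressive Sensing}, Birkh\"auser, 2013.

\bibitem{FG} D.~Freeman and D.~Ghoreishi, \emph{Discretizing $L_p$ norms and frame theory}, arXiv:2109.14454.

\bibitem{GKK} D.~Gross, F.~Krahmer and R.~Kueng, \emph{A partial derandomization of PhaseLift using spherical designs}, J. Fourier Anal. Appl. 21 (2015).

\bibitem{GFL} S.~Guo, E.~X.~Fang and J.~Lu, \emph{Vector balancing via directional total variation}, arXiv:2609.11189.

\bibitem{HL} G.~Huang and S.~Li, \emph{Low-rank matrix recovery via heavy-tailed quadratic sampling}, arXiv:2607.08671.

\bibitem{KKRT} M.~Kabanava, R.~Kueng, H.~Rauhut and U.~Terstiege, \emph{Stable low-rank matrix recovery via null space properties}, Inf. Inference 5 (2016).

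\bibitem{KL} S.~R.~Karingula and S.~Lovett, \emph{An elementary proof of the Koml\'os conjecture}, arXiv:2609.20979.

\bibitem{KRT} R.~Kueng, H.~Rauhut and U.~Terstiege, \emph{Low rank matrix recovery from rank one measurements}, Appl. Comput. Harmon. Anal. 42 (2017).

\bibitem{KZG1} R.~Kueng, H.~Zhu and D.~Gross, \emph{Distinguishing quantum states using Clifford orbits}, arXiv:1609.08595.

\bibitem{KZG2} R.~Kueng, H.~Zhu and D.~Gross, \emph{Low rank matrix recovery from Clifford orbits}, arXiv:1610.08070.

\bibitem{LW} C.~Lancien and A.~Winter, \emph{Distinguishing multi-partite states by local measurements}, Comm. Math. Phys. 323 (2013).

\bibitem{Le} M.~Ledoux, \emph{The Concentration of Measure Phenomenon}, Amer. Math. Soc., 2001.

\bibitem{LT} M.~Ledoux and M.~Talagrand, \emph{Probability in Banach Spaces}, Springer, 1991.

\bibitem{MSS} A.~Marcus, D.~Spielman and N.~Srivastava, \emph{Interlacing families II: Mixed characteristic polynomials and the Kadison--Singer problem}, Ann. of Math. 182 (2015).

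\bibitem{MP} V.~Milman and A.~Pajor, \emph{Entropy and asymptotic geometry of non-symmetric convex bodies}, Adv. Math. 152 (2000).

\bibitem{RT} H.~Rauhut and U.~Terstiege, \emph{Low-rank matrix recovery via rank one tight frame measurements}, arXiv:1612.03108.

\bibitem{RFP} B.~Recht, M.~Fazel and P.~Parrilo, \emph{Guaranteed minimum-rank solutions of linear matrix equations via nuclear norm minimization}, SIAM Rev. 52 (2010).

\bibitem{RR} V.~Reis and T.~Rothvoss, \emph{Linear-size $\ell_1$ sparsifiers}, arXiv:2606.28147.

\end{thebibliography}

\end{document}
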